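\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Net}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE Imputation Estimators Asymptotically Correct for\\[3pt] Population Structure on Long Genomes\\[6pt] with Short-Range Linkage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Haplotypes are routinely reconstructed from unphased genotypes under a random mating assumption that real populations violate. We show that imputation can remove the resulting bias when many loci are phased jointly. The targets are the frequencies of haplotype pairs in $m$ windows of fixed size. We measure population structure, admixture, inbreeding and ascertainment by an information quantity $\kappa$, which is at most $\log K$ for $K$ random mating subpopulations. We assume that linkage within subpopulations is short-range, in the sense of a concentration inequality with constant $\tau$. For any working family that contains the pooled haplotype distribution, maximum likelihood followed by imputation has asymptotic error $O(\sqrt{\tau\kappa/m})$, averaged over windows. No estimator has a better worst-case order, and the bias of the plug-in estimator does not vanish as $m$ grows. A finite-sample bound covers any fitted haplotype distribution, in terms of its likelihood and the complexity of its family. For unlinked, identically distributed loci, we also characterize the genotype-to-phenotype maps under which a good likelihood guarantees correct imputation.
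\end{abstract}

\section{Introduction}

We study what happens to statistical phasing when its random mating assumption is false. Genotyping reports the alleles that an individual carries, but not which of them lie on the same chromosome. The usual remedy is to treat the two haplotypes as independent draws from one distribution, fit this distribution by likelihood, and impute the missing phase \citep{Excoffier1995}. The haplotype distribution is now modeled flexibly \citep{Li2003,Scheet2006}, but the independence, or Hardy--Weinberg, assumption has remained. Population structure, admixture, inbreeding and case-control sampling all violate it.

\citet{Minin2009} argued that averaging imputed values protects partially against such misspecification. They simulated a one-locus model with inbreeding and pointed to multilocus genotypes in structured populations as the application. They left open the formal link between the error of imputation, the amount of missing data and the degree of misspecification. The strongest general result known to us is that of \citet{Bonhomme2022}. They show that imputation minimizes the worst-case bias in small neighborhoods of a parametric model. This bias is not zero in general, and they leave nonparametric working models open. \citet{Arellano2009} obtain consistency in long panels, where the data eventually reveal the latent variable. In genetics, the evidence for robustness comes from simulation \citep{Fallin2000}, and there are corrections for parametric departures from Hardy--Weinberg proportions \citep{Lin2006}. We know of no guarantee for phasing many loci under the wrong mating model.

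This paper gives such a guarantee. Suppose that linkage within subpopulations is short-range and that the working family fits the pooled haplotype distribution. We prove that the average error of imputed frequencies in windows of fixed size tends to zero as the sample and the genome grow, provided that the departure from random mating, and the complexity of the family per individual, are of smaller order than the number of windows. The correction is therefore complete in the limit. The departure need not be small in any one window, the fraction of missing information need not be small, and the target need not be identifiable from the genotypes in its own window.

After setting up the problem, we state the error bound and a lower bound that matches its bias term. Next, we turn to the inequality behind the bound: two nearly independent haplotypes whose sum looks like a Hardy--Weinberg genotype must, in most windows, have the right joint distribution. We then consider other phenotype maps and Bayesian imputation. Proofs are in the Appendix.

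\section{Imputation estimators under random mating}

\subsection{Working model}

A haplotype is an element of $\{0,1\}^L$. The complete data for an individual are a pair of haplotypes $X=(H,H')$, called a diplotype. The order is arbitrary, so we take the law of $X$ to be symmetric. We observe the genotype $Y=H+H'\in\{0,1,2\}^L$ in $n$ independent individuals, $Y^{(1)},\dots,Y^{(n)}$.

Fix windows $W_1,\dots,W_m$, each a set of $w$ loci, and put $d=2^w$. The windows may overlap. A subscript $j$ denotes the restriction to $W_j$ of a haplotype, a diplotype, a genotype or a distribution. We want to estimate the $d\times d$ matrices
\[
\mu_j(h,h')=\Pr(H_j=h,\ H'_j=h'),\qquad j=1,\dots,m .
\]
Their margins are the haplotype frequencies in the windows. We write $\|\cdot\|$ for the sum of absolute values of entries, $D$ for Kullback--Leibler divergence, $I$ for mutual information and $\Ent$ for entropy. If $R$ is a law of a diplotype, then $\sigma R$ is the law of its genotype. We extend $\sigma$ linearly and write $a*b=\sigma(a\otimes b)$.

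The working model is $X\sim q\otimes q$, with $q$ in a family $\Q$ of haplotype distributions. Its log-likelihood is $\ell(q)=\sum_i\log (q*q)(Y^{(i)})$. Let $\hat q\in\Q$ be any estimator computed from the genotypes, possibly randomized, with $\ell(\hat q)>-\infty$. The plug-in and imputation estimators of \citet{Minin2009} are
\[
\hat\mu_j^{pi}=\hat q_j\otimes\hat q_j,
\qquad
\hat\mu_j^{im}(x)=\frac1n\sum_{i=1}^n{\Pr}_{\hat q\otimes\hat q}\big(X_j=x\mid Y=Y^{(i)}\big).
\]
Notice that the imputation conditions on the whole genotype.

\subsection{Departures from random mating}

We describe the true population by an unobserved label $Z$ that takes finitely many values, with probabilities $\pi_z>0$. Let $M^z$ be the law of $X$ given $Z=z$, again symmetric. To each label we attach a haplotype distribution $p^z$ and a set $T^z$ of autozygous loci. Without inbreeding, $T^z$ is empty. Let $O$ be the restriction of $H$ to $T^Z$, and let $p^{z,o}$ be $p^z$ conditioned to equal $o$ on $T^z$. The reference law $M_0^z$ draws $O$ according to $p^z$ and then draws $H$ and $H'$ independently from $p^{z,O}$. Thus $M_0^z=p^z\otimes p^z$ when $T^z$ is empty. The degree of misspecification and the pooled haplotype distribution are
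\begin{equation}\label{kappa}
\kappa=\Ent(Z)+\sum_z\pi_z\KL{M^z}{M_0^z},\qquad \bar p=\sum_z\pi_zp^z .
\end{equation}
We assume $\kappa<\infty$. The estimators use none of these objects. In the following examples $\kappa$ is far smaller than $L$.

\begin{itemize}
\item \textit{Structure.} A mixture of $K$ random mating subpopulations has $\kappa\le\log K$, however different the subpopulations are.

\item \textit{Ascertainment.} Sampling this mixture conditionally on an event of probability $\varpi$, such as a disease, multiplies the joint density of $(Z,X)$ by at most $1/\varpi$. Hence $\kappa\le\log K+\log(1/\varpi)$.

\item \textit{Inbreeding.} The inbreeding model of \citet{Minin2009}, with haplotypes as alleles, has two labels. One has $T^z$ empty and the other has all loci in $T^z$, so $\kappa\le\log2$. If instead $M^z=M_0^z$ and $z$ records one of $K$ subpopulations and at most $r$ autozygous tracts, then $\kappa\le\log K+2r\log(L+1)$.

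\item \textit{Admixture.} In the linkage model of \citet{Falush2003}, an individual has ancestry proportions $\alpha=(\alpha_1,\dots,\alpha_K)$. Along each haplotype the ancestry is redrawn from $\alpha$ at random points. Let $Z$ be the vector $(\lceil L\alpha_k\rceil)_k$, normalized to sum to one. Then $\alpha\le(1+K/L)Z$, and a haplotype involves at most $L$ draws. So its probability under $\alpha$ is at most $e^K$ times its probability under $Z$. This gives $\kappa\le K\log(L+1)+2K$ for every distribution of $\alpha$.
\end{itemize}

\subsection{Short-range linkage}

Let $\tau\ge1$. We call a haplotype distribution $p$ \textit{$\tau$-regular} if, for all real functions $g_1,\dots,g_m$ and $X\sim p\otimes p$,
\begin{equation}\label{regular}
\log\E\exp\sum_{j}\big[g_j(X_j)-\E g_j(X_j)\big]\le\frac\tau2\sum_j\|g_j\|_\infty^2 .
\end{equation}
We call the population $\tau$-regular if every $p^{z,o}$ is. By Hoeffding's lemma, independent windows give $\tau=1$. The next proposition covers hidden Markov haplotypes, including the admixture model. It is a standard form of concentration for Markov chains \citep{Marton1996,Kontorovich2008}.

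\begin{proposition}\label{hmm}
Suppose that each locus lies in at most $k$ windows. Let $p$ be a finite-state hidden Markov model along the loci, not necessarily homogeneous. If the rows of each transition matrix are all at least $\rho$ times a common probability vector, then $p$ is $\tau$-regular with $\tau=4kw/\rho^2$. If all transition probabilities are at least $\rho$, the same holds for $p$ conditioned on any set of its alleles.
\end{proposition}

Regularity is required only within subpopulations. The pooled distribution $\bar p$ typically has correlations across the whole genome, and nothing of this kind is assumed about $\hat q$.

\section{Estimating diplotype frequencies}

\subsection{Error of the imputation estimator}

The fitted model enters our bound through two numbers. The first is its likelihood deficit,
\[
\Delta_n=\frac1n\,\E\big[\ell(\bar p)-\ell(\hat q)\big]_+ ,
\]
which is zero if $\hat q$ maximizes the likelihood over a family containing $\bar p$. The second is the complexity of the family,
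\[
c_n=\inf\Big\{\gamma+\frac{\log|\Net|}{n}\Big\}.
\]
The infimum is over $\gamma\ge0$ and finite sets $\Net$ of haplotype distributions such that each $q\in\Q$ satisfies $q\le e^\gamma\tilde q$ for some $\tilde q\in\Net$.

\begin{theorem}\label{main}
There is a constant $C$, depending only on the window size $w$, such that for every $\tau$-regular population and every estimator $\hat q$,
\begin{equation}\label{mainbound}
\frac1m\sum_{j=1}^m\E\|\hat\mu_j^{im}-\mu_j\|
\le C\sqrt{\tau\Big(\frac{\kappa+\Delta_n+c_n}{m}+\frac1n\Big)} .
\end{equation}
\end{theorem}

No lower bound on allele frequencies, subpopulation sizes or the distances between subpopulations is needed.

\begin{corollary}\label{mle}
Let the population be $\tau$-regular, and let $\hat q$ maximize the likelihood over a family $\Q$ that contains $\bar p$.
\begin{enumerate}
\item[(a)] As $n\to\infty$, the upper limit of the left side of \eqref{mainbound} is at most $C\sqrt{\tau\kappa/m}$. This applies in particular when $\Q$ is unrestricted, as in \citet{Excoffier1995}.
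\item[(b)] Suppose that the windows partition the loci, and that the population consists of $K$ random mating subpopulations whose haplotypes are Markov chains with transition probabilities at least $\rho$. Let $\Q$ be the family of mixtures of $K$ Markov chains. For $n\ge2$, the left side of \eqref{mainbound} is at most
\[
C(w,\rho)\sqrt{\frac{\log K}{L}+\frac{K\log n}{n}} .
\]
\end{enumerate}
\end{corollary}

In part (b) the sample can be much smaller than the number of loci.

\subsection{Comparison with other estimators}

The plug-in estimator gains nothing from a long genome. Let $\varepsilon=\|q_j\otimes q_j-\mu_j\|$, and let $A$ and $A'$ be the two alleles of an individual at a locus in $W_j$. The model gives $\E A$ and $\E AA'$ to within $\varepsilon/2$ each, and it makes $A$ and $A'$ uncorrelated. Therefore, for every $q$,
\[
\|q_j\otimes q_j-\mu_j\|\ge\tfrac23\,|\mathrm{Cov}(A,A')| .
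\]
In a mixture of random mating subpopulations, this covariance is the variance of the allele frequency across subpopulations. It does not depend on $m$.

Estimation one window at a time also fails. Take disjoint windows of two loci and three random mating subpopulations. In the first, of weight $2/3$, the windows of a haplotype are independently $00$ or $11$ with equal probabilities. The other two, of weight $1/6$ each, are fixed for $01$ and for $10$. Form a second population by flipping the second allele of every window. In both populations, a window shows each of the four homozygous genotypes with probability $1/6$ and the double heterozygote with probability $1/3$. The double heterozygotes have opposite phases, so the two values of $\mu_j$ are at distance $2/3$. Any estimator of $\mu_j$ that uses only window $j$ has expected error at least $1/3$ in one of the populations. Yet both have $\tau=1$ and $\kappa\le\log3$, so joint imputation as in Corollary~\ref{mle} has asymptotic error $O(m^{-1/2})$.

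The bias term in Theorem~\ref{main} has the best possible order in $\tau$, $\kappa$ and $m$, even among estimators designed for the purpose.

\begin{theorem}\label{lower}
Let $w\ge2$ and $\kappa_0>0$, and let $\tau$ be an integer that divides $m$. On $m$ disjoint windows there are two $\tau$-regular populations with $\kappa\le\kappa_0$ and the same genotype distribution such that, for every $n$, any estimator $\hat\mu$ satisfies
\[
\frac1m\sum_j\E\|\hat\mu_j-\mu_j\|\ge\frac14\min\Big\{1,\,2\sqrt{\tau\kappa_0/m}\Big\}
\]
in at least one of them.
\end{theorem}

The case $\tau=m$ shows that some restriction on linkage is necessary.

\subsection{Phasing of individuals}

The proof of Theorem~\ref{main} also controls individual errors. Let $\tilde X^{(i)}$ be drawn from $\hat q\otimes\hat q$ conditionally on $Y^{(i)}$, independently over $i$. Let $t_j$ be any discrete feature of window $j$, such as the relative phase of two loci. Let $e_j^*$ be the smallest probability of error in predicting $t_j(X_j)$ for an oracle that knows the true population and sees $Z$, $O$ and $Y_j$.

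\begin{corollary}\label{phasing}
Under the conditions of Theorem~\ref{main}, with $\varepsilon$ the right side of \eqref{mainbound},
\[
\frac1{nm}\sum_{i,j}\Pr\big[t_j(\tilde X_j^{(i)})\ne t_j(X_j^{(i)})\big]\le\frac2m\sum_je_j^*+\varepsilon .
\]
\end{corollary}

The factor two is the familiar price of sampling a label instead of choosing the most probable one \citep{Cover1967}.

\section{A closer look at the likelihood of unphased genotypes}

Why should a good fit to genotypes say anything about phase? Let $R$ be the law obtained by drawing a genotype from $p*p$ and imputing its phase under $q\otimes q$. Then
\[
\KL{R}{q\otimes q}=\KL{p*p}{q*q}.
\]
So if $q$ fits the genotypes well, the two imputed haplotypes are nearly independent, and their sum has exactly the right law. The next theorem says that these two properties determine $R$ in most windows. For any law $R$ of $X$, let $\bar R$ be the average of the laws of $(H,H')$ and $(H',H)$, and put
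\begin{equation}\label{cost}
\Phi(R)=\KL{R}{q\otimes q}+\KL{\sigma R}{p*p}.
\end{equation}

\begin{theorem}\label{stability}
There is a constant $C$, depending only on $w$, such that for every $\tau$-regular $p$, every haplotype distribution $q$, every law $R$ and every set $J$ of windows,
\[
\sum_{j\in J}\|\bar R_j-p_j\otimes p_j\|\le C\sqrt{\tau\,\Phi(R)\,|J|}.
\]
\end{theorem}

In particular, at most $C^2\tau\Phi(R)/\eta^2$ windows have error above $\eta$, however long the genome is. The theorem does not follow from subadditivity of divergence, because $q$ can have arbitrary dependence between windows. A single shared bit of information can correlate the two haplotypes in every window.

The proof has two stages. A weak bound comes from conditioning on a few random windows, which is the pinning argument of \citet{Montanari2008} and \citet{Raghavendra2012}. We then show that the best constant $A$ in the theorem satisfies $A\le C'+A/2$. This stage borrows a conditionally independent copy from \citet{Zhang1998} and a Gaussian observation from \citet{Eldan2020} and \citet{ElAlaoui2022}. It bounds only positive correlations between the haplotypes. Negative correlations are controlled by an algebraic property of genotypes. To pass from Theorem~\ref{stability} to Theorem~\ref{main}, we bound the effect of fitting by mutual information, as in \citet{Russo2016}.

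\section{Other phenotype maps}

Consider now $m$ unlinked loci with a common finite set of alleles, each locus being its own window. At each locus we observe a symmetric function of the two alleles. In this section $\sigma$ maps a law of alleles to the law of these phenotypes, and $*$ is defined accordingly. Call a vector $p$ of allele frequencies \textit{rigid} if the only probability vectors with $a*b=p*p$ are $a=b=p$.

Let the population be a fixed mixture of $K$ random mating subpopulations, with the loci independent and distributed as $p^z$ in subpopulation $z$. Let $P_m$ be the law of the $m$ phenotypes. Given a distribution $q_m$ of haplotypes, let $R$ be obtained by drawing phenotypes from $P_m$ and imputing under $q_m\otimes q_m$. The average bias is $b_m=m^{-1}\sum_j\|R_j-\mu_j\|$.

\begin{theorem}\label{rigid}
\begin{enumerate}
\item[(a)] If every $p^z$ is rigid, then $b_m\to0$ for every sequence $q_m$ with $\KL{P_m}{q_m*q_m}=o(m)$.
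\item[(b)] If $K=1$ and the allele frequencies are not rigid, then there is a sequence $q_m$ with $\KL{P_m}{q_m*q_m}\le\log2$ and $\liminf b_m>0$.
\end{enumerate}
\end{theorem}

To illustrate, suppose that each homozygote has a phenotype of its own. Then $a*b=p*p$ gives $a_kb_k=p_k^2$ for every allele $k$. Hence $\sum_k\sqrt{a_kb_k}=1$, which forces $a=b=p$. So every $p$ is rigid under the nine-phenotype map of \citet{Minin2009}.

Their eight-phenotype map gave mixed results at a single locus, but it too is rigid when $p_A>0$. It reveals every genotype that contains allele $A$, which forces first $a_A=b_A=p_A$ and then $a+b=2p$. It also reveals the total homozygosity $\sum_ka_kb_k=\sum_kp_k^2-\sum_k(a_k-p_k)^2$, so $a=b=p$.

In contrast, a biallelic dominant marker reveals only the product $a_0b_0$ for the recessive allele. It is not rigid when $0<p_0<1$.

\section{Bayesian implementation}

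Theorem~\ref{main} allows $\hat q$ to be a posterior draw. Let $\Q$ be finite, with a uniform prior, so that $c_n\le n^{-1}\log|\Q|$. The posterior mean of $\ell(q)$ equals $\log\sum_qe^{\ell(q)}$ minus the entropy of the posterior. It is therefore at least $\max_q\ell(q)-\log|\Q|$, and
\[
\Delta_n\le\frac1n\,\E\Big[\ell(\bar p)-\max_{q\in\Q}\ell(q)\Big]_++\frac{\log|\Q|}{n}.
\]
With these values, \eqref{mainbound} bounds the expected error of a draw from the Rao--Blackwellized predictive distribution of \citet{Minin2009}. Their other imputation distribution uses the empirical frequencies of $\tilde X^{(1)},\dots,\tilde X^{(n)}$. These diplotypes are independent given $\hat q$ and the data, so the error increases by at most $d/\sqrt n$.

\section{Discussion}

With short-range linkage, imputation does not need a correct mating model to recover local diplotype frequencies. It needs a haplotype model whose likelihood per window is nearly as high as that of the pooled distribution, and enough individuals to fit it. The pooled distribution carries information about ancestry from one end of the genome to the other. A working family with only local dependence may lose likelihood in every window, and then our bound does not tend to zero.

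The results have several limits. They concern averages over windows of fixed size, and the dependence of the constants on that size comes from compactness and is not explicit. We assume that a high likelihood has been attained and do not study how to compute it. The lower bound uses the second term of $\kappa$ in \eqref{kappa}, so a faster rate may hold for a pure mixture of $K$ subpopulations. First-generation hybrids of distinct populations can make $\kappa$ proportional to $m$, in which case the bound is uninformative. Finally, Theorem~\ref{main} assumes that genotypes are observed without error.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm. We use the chain rules for divergence and information, Pinsker's inequality $\|P-Q\|^2\le2\KL PQ$, and the variational inequality
\begin{equation}\label{dv}
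\E_Pg\le\KL PQ+\log\E_Qe^g .
\end{equation}

\begin{proof}[Proof of Proposition \ref{hmm}]
Reveal the hidden states and alleles of both haplotypes one locus at a time. A change at locus $l$ alters $\sum_jg_j$ by at most $u_l=2\sum_{j:\,l\in W_j}\|g_j\|_\infty$. By the Cauchy--Schwarz inequality, $\sum_lu_l^2\le4kw\sum_j\|g_j\|_\infty^2$.

Given two outcomes at locus $l$, couple their continuations so that the hidden chains of each haplotype merge with probability at least $\rho$ per step and agree, with their alleles, thereafter. The continuations differ at locus $l'\ge l$ with probability at most $2(1-\rho)^{l'-l}$. So the $l$th increment of the Doob martingale of $\sum_jg_j$ lies, given the past, in an interval of length $r_l=2\sum_{l'\ge l}(1-\rho)^{l'-l}u_{l'}$. Young's convolution inequality gives $\sum_lr_l^2\le4\rho^{-2}\sum_lu_l^2$. Hoeffding's lemma bounds the left side of \eqref{regular} by $\sum_lr_l^2/8$, which proves the first claim.

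Conditioning on some alleles gives another hidden Markov model. A transition probability $P(x,y)$ becomes $P(x,y)f(y)/\sum_{y'}P(x,y')f(y')$, where $f$ is the likelihood of the remaining conditioned alleles. If all $P(x,y)\ge\rho$, this is at least $\rho f(y)/\sum_{y'}f(y')$, and the first claim applies.
\end{proof}

We next prove two lemmas for Theorem~\ref{stability}. The first concerns a single window. A probability matrix is a law on pairs of elements of $\{0,1\}^w$.

\begin{lemma}\label{algebra}
There are constants $c_1>0$ and $C_1\ge1$, depending only on $w$, with the following properties. Let $p$ be a probability vector on $\{0,1\}^w$.
\begin{enumerate}
\item[(a)] $\|p*u\|\ge c_1\|u\|$ for every real vector $u$.
\item[(b)] Let $B$ be a symmetric probability matrix with margin $b$, and let $\lambda$ be the largest eigenvalue of $\Sigma=B-b\otimes b$. Put $\beta=\|B-p\otimes p\|$ and $e=\|\sigma B-p*p\|$. Then $\lambda\ge0$ and $\beta\le C_1(\lambda+e+\beta^2)$.
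\end{enumerate}
\end{lemma}

\begin{proof}
Identify a vector $u$ with the polynomial $u(t)=\sum_hu(h)\prod_lt_l^{h_l}$. Then $*$ is multiplication of polynomials. A product of nonzero polynomials is nonzero, so (a) follows by compactness.

For (b), let $\mathcal X$ be the set of vectors $\chi(h)=\prod_{l=1}^wx_l(h_l)$ with $x_l\in\mathbb R^2$ and $|x_l|\le1$. Such vectors have $|\chi|\le1$. We claim that there is $c_2=c_2(w)>0$ such that, for every $p$ and every unit vector $\psi$ orthogonal to the constants, some $\chi\in\mathcal X$ has
\begin{equation}\label{zero}
\ip p\chi=0,\qquad|\ip\psi\chi|\ge c_2 .
\end{equation}
Fix $l$ and the vectors $x_{l'}$ for $l'\ne l$. Then $\ip p\chi=\ip{P}{x_l}$ and $\ip\psi\chi=\ip{\Psi}{x_l}$ for some $P,\Psi\in\mathbb R^2$, with $|P|\le1$. Taking $x_l$ to be $P$ rotated by a right angle gives $\ip p\chi=0$ and $|\ip\psi\chi|=|\det(P,\Psi)|$. The maximum of this quantity over $l$ and the $x_{l'}$ is continuous in $(p,\psi)$, which ranges over a compact set. It remains to show that the maximum is never zero.

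Suppose it is zero. Taking $x_{l'}$ proportional to $(1,t_{l'})$ gives $p\,\partial_l\psi-\psi\,\partial_lp=0$ as polynomials, for every $l$. So $\psi(t)/p(t)$ is constant on the positive orthant. It vanishes at $t=(1,\dots,1)$, so $\psi=0$. This contradiction proves \eqref{zero}.

Since $\Sigma$ annihilates the constants, $\lambda\ge0$ and the smallest eigenvalue is $-\nu\le0$. If $\nu>0$, let $\psi$ be a corresponding unit eigenvector. It is orthogonal to the constants, so we can choose $\chi$ as in \eqref{zero}. The product $\chi(h)\chi(h')$ depends only on $h+h'$ and is at most one in absolute value. Therefore, with $u=b-p$,
\[
-e\le\chi^T(B-p\otimes p)\chi=\chi^T\Sigma\chi+\ip u\chi^2\le\lambda-c_2^2\nu+\beta^2 ,
\]
where we used $\|u\|\le\beta$. Thus every eigenvalue of $\Sigma$, and hence $\|\Sigma\|$, is bounded by a constant times $\lambda+e+\beta^2$. This is also true if $\nu=0$. Next, $(b+p)*u=\sigma B-p*p-\sigma\Sigma$, so (a) gives $2c_1\|u\|\le e+\|\Sigma\|$. Finally, $\beta\le\|\Sigma\|+2\|u\|$.
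\end{proof}

Now fix a $\tau$-regular $p$ and any $q$, and define $\Phi$ by \eqref{cost}. Put $e_j(R)=\|\sigma R_j-p_j*p_j\|$. If $X\sim R$ and $U$ is another random variable, let $R^U$ be the law of $X$ given $U$. We use three facts:
\begin{align}
I(H;H')&\le\Phi(R),\label{f1}\\
\E\,\Phi(R^U)&\le\Phi(R)+2I(U;X),\label{f2}\\
\textstyle\sum_je_j(R)^2&\le2\tau\,\Phi(R).\label{f3}
\end{align}
The first holds because $q\otimes q$ is a product law. For the second, conditioning raises the two terms of $\Phi$ on average by $I(U;X)$ and by $I(U;Y)\le I(U;X)$. For the third, apply \eqref{dv} and \eqref{regular} to the laws $\sigma R$ and $p*p$, with $g_j$ equal to $e_j(R)/\tau$ times the sign of $\sigma R_j-p_j*p_j$. The same argument applied to diplotypes gives
\begin{equation}\label{f4}
\textstyle\sum_j\|R_j-p_j\otimes p_j\|^2\le2\tau\,\KL R{p\otimes p}.
\end{equation}

\begin{lemma}\label{weak}
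For each $\eta>0$ there is $C_2(\eta)\ge1$, depending only on $\eta$ and $w$, such that for all $R$ and $J$,
\[
\sum_{j\in J}\|R_j-p_j\otimes p_j\|\le\eta|J|+C_2(\eta)\,\tau\,\Phi(R).
\]
\end{lemma}

\begin{proof}
For a probability matrix $B$, let $\iota(B)$ be the mutual information between its two coordinates. Let $r$ be a probability vector on $\{0,1\}^w$. The continuous function $\iota(B)+\|\sigma B-r*r\|^2$ vanishes only if $B=a\otimes b$ with $a*b=r*r$. The homozygous genotypes then give $a(h)b(h)=r(h)^2$ for all $h$. So $\sum_h\sqrt{a(h)b(h)}=1$, and $a=b=r$. By compactness there is $C_3=C_3(w,\eta)$ such that, for all $B$ and $r$,
\begin{equation}\label{compact}
\|B-r\otimes r\|\le\eta/2+C_3\big[\iota(B)+\|\sigma B-r*r\|^2\big].
\end{equation}

Assume that $\Phi=\Phi(R)$ is finite and $J$ is not empty. Draw $j_1,j_2,\dots$ independently and uniformly from $J$, and let $U_s$ record $j_1,\dots,j_s$ and $X_{j_1},\dots,X_{j_s}$. Since $H_j$ is a function of $H$ and $H'_j$ is a function of $H'$, the chain rule gives
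\[
I(H;H'\mid U_s)\ge\frac1{|J|}\sum_{j\in J}I(H_j;H'_j\mid U_s)+I(H;H'\mid U_{s+1}).
\]
Let $t=1+\lfloor2C_3\Phi/\eta\rfloor$. Summing over $s<t$ and using \eqref{f1}, we find some $s\le2C_3\Phi/\eta$ for which
\[
\sum_{j\in J}\E\,\iota(R_j^{U_s})\le\frac{|J|\Phi}{t}\le\frac{\eta|J|}{2C_3}.
\]
Also $I(U_s;X)\le2s\log d$. Since $R_j=\E R_j^{U_s}$, convexity of the norm, \eqref{compact}, \eqref{f3} and \eqref{f2} give
\[
\sum_{j\in J}\|R_j-p_j\otimes p_j\|\le\eta|J|+2C_3\tau(\Phi+4s\log d).
\]
The bound on $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
Put $\beta_j(R)=\|\bar R_j-p_j\otimes p_j\|$. For the fixed $p$ and $q$, let $A$ be the smallest constant such that
\begin{equation}\label{defA}
\sum_{j\in J}\beta_j(R)\le A\sqrt{\tau\Phi(R)|J|}
\end{equation}
for all $J$ and all $R$ with $\Phi(R)<\infty$.

This constant is finite. By Pinsker's inequality, $\|R_j-q_j\otimes q_j\|$ and $e_j(R)$ are at most $\sqrt{2\Phi(R)}$. Hence $\|(q_j+p_j)*(q_j-p_j)\|\le2\sqrt{2\Phi(R)}$. Lemma~\ref{algebra}(a) then bounds $\|q_j-p_j\|$, and so $\beta_j(R)$, by a constant times $\sqrt{\Phi(R)}$. Thus $A=O(\sqrt m)$. We will improve this to a bound that depends only on $w$.

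Apply \eqref{defA} to the sets $\{j:\omega_j>t\}$, integrate over $t\in[0,1]$ and use Jensen's inequality. For all weights $\omega_j\in[0,1]$, this gives
\begin{equation}\label{weighted}
\sum_j\omega_j\beta_j(R)\le A\Big(\tau\Phi(R)\sum_j\omega_j\Big)^{1/2}.
\end{equation}

Convexity gives $\Phi(\bar R)\le\Phi(R)$, so it suffices to bound the left side of \eqref{defA} for symmetric $R$. Fix such an $R$ and a nonempty set $J$. Write $\Phi=\Phi(R)$ and $N=|J|$, and put
\[
\varepsilon=(72C_1)^{-2},\qquad C_2=C_2(\varepsilon),\qquad\theta=\frac{\varepsilon}{C_2\tau}.
\]
If $C_2\tau\Phi\ge\varepsilon N$, then $\sum_J\beta_j(R)\le2N\le2\sqrt{C_2/\varepsilon}\sqrt{\tau\Phi N}$. Assume from now on that $C_2\tau\Phi<\varepsilon N$.

\paragraph{Step 1: a copy of one haplotype.}
Let $b_j$ be the margin of $R_j$. Let $\lambda_j$ be the largest eigenvalue of $R_j-b_j\otimes b_j$, with unit eigenvector $f_j$. Define
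\[
F(h)=\big(f_j(h_j)-\ip{f_j}{b_j}\big)_{j\in J}\in[-2,2]^J,\qquad F^+=F(H)+F(H').
\]
Then $\sum_J\lambda_j=\E\ip{F(H)}{F(H')}$. Given $H$, let $H''$ be an independent copy of $H'$. The pair $(H,H'')$ has law $R$, and
\[
\E\ip{F(H'')}{F(H')}=\E\big|\E[F(H')\mid H]\big|^2\ge0.
\]
Therefore
\begin{equation}\label{copy}
\sum_J\lambda_j\le\E\ip{F(H'')}{F^+},\qquad I(H'';X)=I(H'';H)\le\Phi .
\end{equation}
Let $\xi$ be an independent standard normal vector in $\mathbb R^J$. Put $G=F(H'')+\xi/\sqrt\theta$ and $\hat F=\E[F(H'')\mid G]$. We split $F(H'')$ into $F(H'')-\hat F$ and $\hat F$.

\paragraph{Step 2: the residual.}
We have $F(H'')-\hat F=(\E[\xi\mid G]-\xi)/\sqrt\theta$. By the Cauchy--Schwarz and Jensen inequalities, for every fixed vector $a$,
\[
\E\exp\ip a{F(H'')-\hat F}\le\exp(2|a|^2/\theta).
\]
Also $|F^+|^2\le16N$ and $I(H'',G;X)=I(H'';X)\le\Phi$. Apply \eqref{dv} to the joint law of $(H'',G)$ and $X$ and the product of their marginal laws. For every $\alpha>0$ we obtain
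\[
\alpha\,\E\ip{F(H'')-\hat F}{F^+}\le\Phi+32\alpha^2N/\theta .
\]
Optimizing over $\alpha$ gives
\begin{equation}\label{residual}
\E\ip{F(H'')-\hat F}{F^+}\le12\sqrt{C_2/\varepsilon}\,\sqrt{\tau\Phi N}.
\end{equation}

\paragraph{Step 3: the conditional mean is small.}
Let $G'=F(H')+\xi/\sqrt\theta$. The pairs $(H'',G)$ and $(H',G')$ have the same law. So $\hat F_j$ has the law of $\E[F_j(H')\mid G']$, which is at most $\|R_j^{G'}-R_j\|$ in absolute value. Each $F_j(H')$ has variance at most one. The capacity bound for the Gaussian channel then gives $I(G';X)\le\frac N2\log(1+\theta)\le\theta N/2$. Apply Lemma~\ref{weak} to $R^{G'}$ and to $R$, and use \eqref{f2}:
\begin{equation}\label{small}
\E\sum_J|\hat F_j|\le2\varepsilon N+C_2\tau(2\Phi+\theta N)\le5\varepsilon N .
\end{equation}

\paragraph{Step 4: the contribution of the conditional mean.}
Given $H''$, the variables $G$ and $X$ are independent. Hence $\E\ip{\hat F}{F^+}=\E\ip{\hat F}{\E[F^+\mid H'']}$. The function $f_j(h)+f_j(h')$ is symmetric and bounded by two, so
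\[
\big|\E[F^+_j\mid H'']\big|\le2\beta_j(R^{H''})+2\beta_j(R).
\]
Apply \eqref{weighted} to $R^{H''}$ and to $R$, with $\omega_j=|\hat F_j|/2$ for $j\in J$ and $\omega_j=0$ otherwise. By \eqref{f2} and \eqref{copy}, $\E\,\Phi(R^{H''})\le3\Phi$. The Cauchy--Schwarz inequality and \eqref{small} now give
\begin{equation}\label{mean}
\E\ip{\hat F}{F^+}\le4A\sqrt{5\tau\varepsilon N/2}\,(\sqrt3+1)\sqrt\Phi\le18\sqrt\varepsilon\,A\sqrt{\tau\Phi N}.
\end{equation}

\paragraph{Step 5: conclusion.}
Write $\beta_j=\beta_j(R)$. Let $\eta_0=1/(2C_1)$ and $J_1=\{j\in J:\beta_j>\eta_0\}$. Lemma~\ref{weak} with $\eta=\eta_0/2$ gives
\[
\sum_{J_1}\beta_j\le\frac12\sum_{J_1}\beta_j+C_4\tau\Phi,\qquad C_4=C_2(\eta_0/2).
\]
So $\sum_{J_1}\beta_j\le\min\{2C_4\tau\Phi,2N\}\le2\sqrt{C_4\tau\Phi N}$.

For $j\in J\setminus J_1$, Lemma~\ref{algebra}(b) gives $\beta_j\le2C_1(\lambda_j+e_j(R))$. By \eqref{f3}, $\sum_Je_j(R)\le\sqrt{2\tau\Phi N}$. Combining these bounds with \eqref{copy}, \eqref{residual} and \eqref{mean}, we get
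\[
\sum_J\beta_j\le\Big[2\sqrt{C_4}+2C_1\big(\sqrt2+12\sqrt{C_2/\varepsilon}\big)+36C_1\sqrt\varepsilon\,A\Big]\sqrt{\tau\Phi N}.
\]
Since $36C_1\sqrt\varepsilon=1/2$, both cases give \eqref{defA} with constant $C'+A/2$, where $C'$ depends only on $w$. Hence $A\le C'+A/2$. As $A$ is finite, $A\le2C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume $\Delta_n<\infty$. Fix $\gamma$ and $\Net$ as in the definition of $c_n$, and let $\tilde q$ be the first element of $\Net$ with $\hat q\le e^\gamma\tilde q$.

Because $\kappa<\infty$, the two haplotypes agree on $T^Z$ almost surely. So $V=(Z,O)$ is a function of $Z$ and $Y$. For $v=(z,o)$, let $M^v$ be the law of $X$ given $V=v$, and let $p^v=p^{z,o}$. Write $p^z(o)$ and $\tilde q(o)$ for the probabilities that a haplotype equals $o$ on $T^z$. By the chain rule, $\kappa=\Ent(Z)+\delta_1+\delta_2$, where
\[
\delta_1=\E\,\KL{M^V}{p^V\otimes p^V},\qquad\delta_2=\E\log\frac{\Pr(O\mid Z)}{p^Z(O)}\ge0 .
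\]
Let $\mathbf V=(V^{(1)},\dots,V^{(n)})$ and $\nu_j=n^{-1}\sum_iM_j^{V^{(i)}}$. This is an average of independent probability matrices with mean $\mu_j$. Each entry has variance at most its mean divided by $n$, so
\begin{equation}\label{sampling}
\E\|\nu_j-\mu_j\|\le d/\sqrt n .
\end{equation}

Let $s_j\in\{-1,1\}^{d\times d}$ be the matrix of signs of $\hat\mu_j^{im}-\nu_j$, and put $U=(\tilde q,s_1,\dots,s_m)$. Then
\begin{equation}\label{entU}
\Ent(U)\le\log|\Net|+md^2\log2 .
\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by $\hat q$ and all genotypes and labels. Both $U$ and $\mathbf V$ are $\mathcal F$-measurable. Given $\mathcal F$, draw $\tilde X^{(i)}$ from $\hat q\otimes\hat q$ conditionally on $Y^{(i)}$. Let $R^{(i)}$ be the law of $\tilde X^{(i)}$ given $(U,\mathbf V)$. It is symmetric, and $\sigma R^{(i)}$ is the law of $Y^{(i)}$ given $(U,\mathbf V)$. Conditioning on $(U,\mathbf V)$ gives
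\begin{equation}\label{signs}
\E\|\hat\mu_j^{im}-\nu_j\|=\frac1n\sum_i\E\ip{s_j}{R_j^{(i)}-M_j^{V^{(i)}}}\le\frac1n\sum_i\E\|R_j^{(i)}-M_j^{V^{(i)}}\| .
\end{equation}

Fix $i$ and drop it from the notation for $R,\tilde X,Y,Z,O$ and $V$. Let $\tilde q^V$ be $\tilde q$ conditioned to equal $O$ on $T^Z$. This is well defined because $\ell(\hat q)>-\infty$. Put
\[
D_i=\KL{\sigma R}{p^V*p^V},\qquad\Phi_i=\KL R{\tilde q^V\otimes\tilde q^V}+D_i .
\]
For each value of $(U,\mathbf V)$, apply Theorem~\ref{stability} with $p=p^V$ and $q=\tilde q^V$, and apply \eqref{f4} to $M^V$. With $C_5$ the constant of Theorem~\ref{stability}, Jensen's inequality gives
\begin{equation}\label{individual}
\sum_j\E\|R_j-M_j^V\|\le C_5\sqrt{\tau m\,\E\Phi_i}+\sqrt{2\tau m\delta_1}.
\end{equation}

It remains to bound $\E\Phi_i$. The entropy of $\tilde X$ given $(Y,U,\mathbf V)$ is at least its entropy given $\mathcal F$. Therefore
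\[
\E\log R(\tilde X)\le\E\log\frac{(\sigma R)(Y)\,(\hat q\otimes\hat q)(\tilde X)}{(\hat q*\hat q)(Y)} .
\]
Every diplotype with genotype $Y$ has both haplotypes equal to $O$ on $T^Z$. Together with $\hat q\le e^\gamma\tilde q$ and $\pi_Zp^Z\le\bar p$, this gives
\[
(\tilde q^V\otimes\tilde q^V)(\tilde X)\ge\frac{e^{-2\gamma}(\hat q\otimes\hat q)(\tilde X)}{\tilde q(O)^2},
\qquad
(p^V*p^V)(Y)\le\frac{(\bar p*\bar p)(Y)}{\pi_Z^2\,p^Z(O)^2}.
\]
The last three inequalities imply
\begin{equation}\label{Phi}
\E\Phi_i\le2\,\E D_i+\E\log\frac{(\bar p*\bar p)(Y)}{(\hat q*\hat q)(Y)}+2\,\E\log\frac{\tilde q(O)}{p^Z(O)}+2\,\Ent(Z)+2\gamma .
\end{equation}

We sum over $i$. The genotypes are independent given $\mathbf V$, so
\[
\sum_i\E D_i\le\sum_iI(Y^{(i)};U\mid\mathbf V)+n\delta_1\le\Ent(U)+n\delta_1 .
\]
The second terms in \eqref{Phi} sum to at most $n\Delta_n$. For each fixed $q\in\Net$, the product $\prod_iq(O^{(i)})/\Pr(O^{(i)}\mid Z^{(i)})$ has expectation at most one. Bounding the product at $\tilde q$ by the sum over $\Net$, and using Jensen's inequality, we get
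\[
\sum_i\E\log\frac{\tilde q(O^{(i)})}{p^{Z^{(i)}}(O^{(i)})}\le\log|\Net|+n\delta_2 .
\]
With \eqref{entU}, these bounds give
\[
\frac1n\sum_i\E\Phi_i\le2\kappa+\Delta_n+4\Big(\gamma+\frac{\log|\Net|}n\Big)+\frac{2md^2\log2}n .
\]
Average \eqref{individual} over $i$. For a constant $C_6$ that depends only on $w$,
\begin{equation}\label{final}
\frac1{nm}\sum_{i,j}\E\|R_j^{(i)}-M_j^{V^{(i)}}\|\le C_6\sqrt{\tau\Big(\frac{\kappa+\Delta_n+\gamma+n^{-1}\log|\Net|}m+\frac1n\Big)} .
\end{equation}
Combine this with \eqref{sampling} and \eqref{signs}, and take the infimum over $\gamma$ and $\Net$. The theorem follows with $C=C_6+d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mle}]
Here $\Delta_n=0$. Given a probability vector $a$ of length $k$, let $a'$ be $(\lceil na_l\rceil)_l$ normalized to sum to one. Then $a\le e^{k/n}a'$, and $a'$ takes at most $(n+1)^k$ values. With $k=2^L$ this gives $c_n\le2^L[1+\log(n+1)]/n\to0$ for every family, which proves (a).

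For (b), round the mixing weights, the initial distributions and the rows of the transition matrices in this way. A haplotype probability is a sum of products of one weight and $L$ other parameters. So we may take $\gamma=(K+2L)/n$ and $\log|\Net|\le(K+4KL)\log(n+1)$. Now use $L=wm$, $\kappa\le\log K$ and Proposition~\ref{hmm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{phasing}]
Let $t_j^*(V,Y_j)$ be the oracle's prediction. The diplotypes $\tilde X_j^{(i)}$ and $X_j^{(i)}$ have the same genotype, so they receive the same prediction. Given $V^{(i)}$, the event that the prediction is wrong is determined by the diplotype in window $j$. Its probability is $e_j^*$ for $X_j^{(i)}$, and at most $e_j^*+\E\|R_j^{(i)}-M_j^{V^{(i)}}\|$ for $\tilde X_j^{(i)}$. If the two values of $t_j$ differ, at least one of them differs from the prediction. Now apply \eqref{final} and take the infimum over $\gamma$ and $\Net$.
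\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $u$ be the uniform law on the diplotypes of one window. Let $\zeta$ be the product, over the first two loci of the window, of the difference between the alleles of $H$ and $H'$. Then $\zeta$ is unchanged when the haplotypes are exchanged. Under $u$ it has conditional mean zero given the genotype, and $\E|\zeta|=\E\zeta^2=1/4$. For $\eta\in[0,1]$, the laws $B^\pm=(1\pm\eta\zeta)u$ are therefore symmetric and have the same genotype law. Moreover, $\KL{B^\pm}u\le\eta^2/4$ and $\|B^+-B^-\|=\eta/2$.

Divide the windows into $m/\tau$ groups of size $\tau$. Define two populations by drawing one diplotype from $B^\pm$ independently for each group and copying it into every window of the group. Use a single label with no autozygous loci, and let $p$ be the haplotype law for $\eta=0$. Hoeffding's lemma for each group, followed by the Cauchy--Schwarz inequality, shows that $p$ is $\tau$-regular. Also $\kappa\le m\eta^2/(4\tau)$, which is at most $\kappa_0$ for $\eta=\min\{1,2\sqrt{\tau\kappa_0/m}\}$. The data have the same law in both populations. By the triangle inequality, the two average errors add up to at least $\eta/2$.
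\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
(a) The proof of Lemma~\ref{weak} uses the form of $\sigma$ only to obtain \eqref{compact}. For a fixed rigid $r$, the same compactness argument gives \eqref{compact} with a constant that depends on $r$ and the phenotype map. So the lemma holds in each subpopulation, with $\tau=1$.

Let $P_m^z$ be the phenotype law in subpopulation $z$. Let $R^z$ be obtained from it by imputation under $q_m\otimes q_m$, so that $R=\sum_z\pi_zR^z$. Relative to subpopulation $z$ we have $\Phi(R^z)=\KL{P_m^z}{q_m*q_m}$. The average of these divergences is
\[
\KL{P_m}{q_m*q_m}+I(Z;Y)\le o(m)+\log K .
\]
Lemma~\ref{weak} now gives $\limsup b_m\le\eta$ for every $\eta>0$.

(b) Let $p$ be the vector of allele frequencies. If some $a\ne p$ has $a*a=p*p$, take $q_m=a^{\otimes m}$. The divergence is zero and $R_j=a\otimes a\ne p\otimes p$.

Otherwise there are $a\ne b$ with $a*b=p*p$, and we may assume $b\ne p$. Take $q_m=(a^{\otimes m}+b^{\otimes m})/2$. Then $q_m\otimes q_m$ is an equal mixture of four laws with independent loci, distributed as $a\otimes a$, $a\otimes b$, $b\otimes a$ and $b\otimes b$. The middle two have phenotype law $P_m$, so the divergence is at most $\log2$. The last has a different phenotype law, and so has the first unless $a=p$.

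By the law of large numbers, the posterior distribution over the four components converges to the uniform distribution on those with phenotype law $P_m$. Put $B=(a\otimes b+b\otimes a)/2$. Then $R_j$, which does not depend on $j$, converges to $B$ if $a\ne p$ and to $(p\otimes p+2B)/3$ if $a=p$. Finally, $B\ne p\otimes p$, because equality of the diagonals would give $\sum_k\sqrt{a_kb_k}=1$ and hence $a=b$.
\end{proof}

\end{document}
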